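# Limits of Maximizing Shareable Costs in Spanning Tree Games with Restricted Coalitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Lin, Uetz and Walter gave a 2-approximation for the largest total of non-negative cost shares that every proper coalition of a minimum cost spanning tree game accepts. The proper coalitions form a matroid of nullity one. This paper determines how far constant-factor approximation extends when the admissible coalitions form any loopless matroid of nullity at most $r$ on $n$ agents, given by an independence oracle.

For bounded $r$, the factor 2 is achievable in polynomial time. In contrast, every algorithm with polynomially many queries has ratio $\Omega(\log r)$, and has no finite ratio if $r=\omega(\log n)$. The logarithmic bound is tight when $r$ is a parameter: ratio $O(\log r)$ is achievable with a polynomial number of queries times a function of $r$, although our algorithm for this takes exponential time. For metric weights, the best ratio in quasi-polynomial time is $\Theta(1+\log r/\log\log n)$, and polynomial time allows a constant ratio exactly when $r$ is polylogarithmic. These lower bounds are unconditional and hold for randomized algorithms.

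## 1 Introduction

How many core constraints can be dropped before the largest shareable cost becomes impossible to approximate? Zou, Lin, Uetz and Walter [24] drop only the constraint of the grand coalition, and call the resulting polyhedron the *almost core*. They optimize over it in polynomial time for submodular costs. For minimum cost spanning tree (MST) games with non-negative shares, they give a 2-approximation. They close by proposing other downward-closed systems of coalitions, noting that theirs is the $(n-1)$-uniform matroid.

We study this proposal for MST games with non-negative shares and loopless matroids given by an independence oracle. The distance from the setting of [24] is measured by the *nullity* $r$, the number of agents left out by a maximal admissible coalition.

Our first contribution is a sharp limit for the guarantee of [24]. The factor 2 extends to every bounded nullity, while for unbounded nullity polynomially many queries give no constant factor. More precisely, they cannot beat $\Omega(\log r)$, and they give no finite ratio once $r=\omega(\log n)$.

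Our second contribution shows that $\log r$ is the right order. Ratio $O(\log r)$ can be obtained with $\gamma(r)$ times a polynomial number of queries, for some function $\gamma$. This bounds queries only, not running time. The proof combines many cheap trees, each avoiding $r$ agents, into one tree that avoids agents chosen from many of them.

Third, the triangle inequality moves the limit for constant factors from bounded to polylogarithmic nullity. The lower bound here holds even for MST games that are also monotone and submodular.

Section 2 defines the problem and Section 3 reviews earlier work. Section 4 collects two tools. Sections 5 and 6 treat arbitrary and metric weights, and Section 7 lists open questions.

## 2 Almost Core for Admissible Coalitions

Let $N$ be a set of $n$ agents, and let $w$ be non-negative rational weights on the complete graph on $N\cup\{0\}$. A *tree* in this graph always contains the supplier $0$, and we use the same letter for a tree and its vertex set. The cost $c(S)$ of $S\subseteq N$ is the least weight of a tree with vertex set $S\cup\{0\}$. We write $x(S)=\sum_{i\in S}x_i$, with $x_0=0$. Logarithms are binary.

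Let $M$ be a loopless matroid on $N$ of rank $n-r$, and call its independent sets *admissible*. We study
$$
\mathrm{OPT}=\max\{x(N):\ x\ge 0,\ x(S)\le c(S)\text{ for all admissible }S\}. \tag{1}
$$
For the $(n-1)$-uniform matroid, this is the problem approximated in [24].

Bird's allocation is a non-negative core allocation computable in polynomial time [2, 14]. It is feasible for (1) and has value $c(N)$. It is optimal if $r=0$, so we assume $r\ge1$.

Let $\rho$ be the rank function of the dual matroid $M^*$. Then
$$
S\text{ is admissible}\iff \rho(N\setminus S)=r .
$$

An algorithm knows $w$ and may *query* whether a coalition is admissible. One value of $\rho$ costs $O(n)$ queries. The algorithm has *ratio* $\alpha\ge 1$ if, with probability at least $2/3$, it returns a feasible $x$ with $x(N)\ge \mathrm{OPT}/\alpha$. Query bounds apply to every run. Our own algorithms are deterministic.

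## 3 Related Restrictions and Techniques

Restricted coalition formation goes back to Myerson [22]. Chalkiadakis, Greco and Markakis [4] study its complexity when the restriction is an interaction graph. Zou et al. [24] derive NP-hardness of the almost core optimum of MST games from Faigle, Kern and Paulusma [10]. Later work treats approximate stability in subadditive games [1] and parameterized core membership in MST games [7]. We know of no earlier bounds for (1) in terms of nullity.

The function in Theorem 2 is the one behind the oracle lower bounds for matroid parity of Jensen and Korte [18] and Lovász [19]. The selection in Algorithm 1 is in the spirit of representative families [21] and of the Erdős–Rado proof of Ramsey's theorem [9]. Its halving step is the greedy analysis of Fisher, Nemhauser and Wolsey [11].

For metric weights, the closest work concerns group Steiner trees and submodular orienteering. Our algorithm uses the recursive greedy method of Chekuri and Pál [5]; see also [12]. Our lower bound combines the layered trees of [16, 17] with the symmetry gap method [23], and its inductive estimate resembles Lyons' bound for percolation on trees [20]. A recursion on a tree and the same rounding by a concave quadratic also appear in a streaming lower bound [25]. Those results concern the choice of one good solution. For (1), the hidden solutions must together cover every agent.

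## 4 Computational Complexity Tools

The first tool is the standard use of approximate separation; compare [3].

**Lemma 1.** *Suppose a procedure takes a rational $x\ge0$ and either returns an admissible $S$ with $x(S)>c(S)$ or accepts $x$. Suppose it accepts only if $x/\alpha$ is feasible. Then ratio $\alpha$ is achievable with polynomially many calls, on inputs of polynomial length, and polynomial additional time.*

*Proof.* For a target $t$, run the ellipsoid method [15] on the feasible points with $x(N)\ge t$. Stop as soon as the procedure accepts a point with $x(N)\ge t$. All returned inequalities are valid, and feasible points are always accepted, so the run succeeds whenever $t\le\mathrm{OPT}$.

Binary search gives a successful target $t_1$ and an unsuccessful target $t_2>\mathrm{OPT}$ that are exponentially close. If $\mathrm{OPT}>t_1$, then it is the only rational in $(t_1,t_2)$ within the usual bound on its denominator. We compute that rational, if there is one, and try it too. Finally, divide the best accepted point by $\alpha$. ∎

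The second tool hides information in a matroid. Take disjoint non-empty groups of agents $N_e$, $e\in\Omega$, and write $N_X=\bigcup_{e\in X}N_e$. Let $f:2^\Omega\to\mathbb Z_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$. The sets $A\subseteq N_\Omega$ with $|A\cap N_X|\le f(X)$ for all $X$ form a matroid $M_f$ [8]. Its rank function is
$$
\rho_f(A)=\min_{X\subseteq\Omega}\bigl(f(X)+|A\setminus N_X|\bigr).
$$
Thus $\rho_f(N_X)\le f(X)$, with equality if $|N_e|\ge f(\{e\})$ for all $e$.

Deterministic submodular function minimization [15] evaluates $\rho_f$ from at most $n^{c_0}$ values of $f$, where $c_0$ is an absolute integer constant. An instance is *built from $f$* if $M$ is $M_f$ or its dual, extended by agents that belong to every basis of $M$. When we use the dual, $f(\Omega)$ is a known number. So one evaluation of $\rho_f$ answers a query.

**Lemma 2.** *Let $I_0$ and a random instance $I_\sigma$ be built in the same way from $f_0$ and $f_\sigma$, with the same weights. Suppose that $\Pr[f_\sigma(X)\ne f_0(X)]\le\varepsilon$ for every $X$, and that always $\mathrm{OPT}(I_\sigma)\le u$. If an algorithm has ratio $\alpha$ and makes at most $Q$ queries, where $Qn^{c_0}\varepsilon<1/3$, then $\mathrm{OPT}(I_0)\le\alpha u$.*

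*Proof.* Fix the algorithm's random bits. Its run on $I_0$ is determined by at most $Qn^{c_0}$ values of $f_0$. With probability above $2/3$, the function $f_\sigma$ has the same values, and the two runs coincide. Hence, with positive probability, both runs succeed and return the same $x$. Then $\mathrm{OPT}(I_0)/\alpha\le x(N)\le u$. ∎

## 5 Arbitrary Weights and Approximation

### 5.1 Lower Bounds

Both constructions use a chain of vertices $v_0=0,v_1,\dots,v_m,t$. A *route* is a path of zero-weight edges between consecutive chain vertices whose inner vertices form one group $N_e$. The only route from $v_m$ to $t$ has group $N_*$.

We take $M^*=M_f$, with all agents outside the groups added as loops of $M^*$. To reach exactly $n$ agents, we attach further agents to $0$ by zero-weight edges. Edges not otherwise specified are *heavy*.

**Theorem 1.** *For every positive integer $C$ there is a $\beta>0$ such that the following holds for all large $n$ and all $r\le n$. An algorithm that makes at most $n^C$ queries on instances with $n$ agents and nullity at most $r$ has ratio at least $\beta\log r$.*

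*Proof.* Put $g=\lfloor\frac13\log r\rfloor$, $m=\lfloor\sqrt n\rfloor$ and $k=3(C+c_0+1)$. We show that the ratio is at least $(g+1)/k$. We may assume $k\le g$.

Let $\Omega=\{1,\dots,m,*\}$, with groups of size $2^g$. Join $v_{i-1}$ and $v_i$ by a route with group $N_i$ and by an edge of weight $1$. Heavy edges have weight $g+1$. This uses $(m+1)(2^g+1)\le n$ agents.

Define $d_0(X)=0$ if $*\in X$, and $d_0(X)=\lfloor2^{g-|X|}\rfloor$ otherwise. For a uniformly random $k$-subset $P$ of $\{1,\dots,m\}$, let $d_P(X)=0$ if $P\subseteq X$, and $d_P(X)=d_0(X)$ otherwise.

Adding an element at least halves either function. Hence, for distinct $e,e'\notin X$,
$$
d(X+e)+d(X+e')\le d(X)\le d(X)+d(X+e+e').
$$
So $f_0=2^g-d_0$ and $f_P=2^g-d_P$ are monotone and submodular. Both instances have nullity $2^g\le r$. In both, $M$ is loopless because the disjoint sets $N_*$ and $N_{\{1,\dots,m\}}$ each span $M^*$.

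In the instance built from $f_0$, suppose $t\in S$ and $c(S)\le g$. The path from $0$ to $t$ in an optimal tree for $S$ contains $N_*$ and all but at most $g$ of the other groups. Therefore $\rho(N\setminus S)\le2^g-1$, and $S$ is not admissible. Charging $g+1$ to $t$ and nothing to the others is thus feasible.

In the instance built from $f_P$, the coalitions $N\setminus N_P$ and $N\setminus(N_*\cup\{t\})$ are admissible. They cover $N$ and cost at most $k$ and $0$. Hence $\mathrm{OPT}\le k$.

The functions differ at $X$ only if $P\subseteq X$ and $|X|\le g$. This has probability at most $(g/m)^k\le n^{-k/3}$, so Lemma 2 applies. ∎

*Remark.* There is a conditional version without an oracle. Given a graph on $m>g$ vertices, replace "$P\subseteq X$" by "$X$ contains a $k$-clique", and take $g=\lceil\alpha k\rceil$. Admissibility can then be tested in time polynomial in $m2^g$, and ratio $\alpha$ decides whether a $k$-clique exists. So unless $\mathsf{FPT}=\mathsf{W[1]}$, no deterministic fixed-parameter algorithm with parameter $r$ has constant ratio, even if admissibility is given by a Boolean circuit.

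For larger nullity, no guarantee remains.

**Theorem 2.** *Let $8\le r\le n$. An algorithm with finite ratio on instances with $n$ agents and nullity at most $r$ needs at least $2^{\lfloor r/8\rfloor}/(3n^{c_0})$ queries, even for weights in $\{0,1\}$.*

*Proof.* Put $m=\lfloor r/8\rfloor$. Join $v_{i-1}$ and $v_i$ by two routes, each with a group of two agents. Let $|N_*|=2m$, and give heavy edges weight $1$. This uses $7m+1\le n$ agents.

Let $f_0(X)=2m$ if $*\in X$. Otherwise let $f_0(X)$ be $2|X|$, $2m-1$ or $2m$, according as $|X|$ is less than, equal to or greater than $m$. Let $P$ contain one random route from each of the $m$ pairs. Obtain $f_P$ by raising the value at $P$ to $2m$.

Both functions are monotone, and $f_0$ is submodular by concavity. The change could affect the inequality $f(X+e)+f(X+e')\ge f(X)+f(X+e+e')$ adversely only if $X=P$ or $X+e+e'=P$. In both cases it holds with equality. The nullity is $2m$, and $M$ is loopless as before.

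For $f_0$, a zero-cost coalition containing $t$ contains $N_*$ and one group of each pair. Its complement has rank at most $2m-1$, so it is not admissible. Hence $\mathrm{OPT}\ge1$. For $f_P$, the two coalitions in the previous proof are admissible and cost $0$, so $\mathrm{OPT}=0$. Apply Lemma 2 with $\varepsilon=2^{-m}$. ∎

### 5.2 Two-Approximation for Bounded Nullity

Given penalties $y\ge0$ on the vertex set $V$ of a weighted rooted graph, the Goemans–Williamson algorithm [13] finds in polynomial time a rooted tree $T$ such that
$$
w(T)+2y(V\setminus T)\le2w(T')+2y(V\setminus T')\quad\text{for every rooted tree }T'. \tag{2}
$$
See [6] for this form of the guarantee.

**Proposition 1.** *Ratio 2 is achievable in time $n^r$ times a polynomial in the input length.*

*Proof.* Given $x$, run this algorithm with $y=x/2$ on $B\cup\{0\}$, for each of the at most $n^r$ bases $B$ of $M$. By (2), every $S\subseteq B$ satisfies
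$$
x(T)-w(T)\ge x(S)-2c(S).
$$
If some returned tree has $x(T)>w(T)$, it gives a violated constraint. Otherwise $x/2$ is feasible. Apply Lemma 1. ∎

Together with Theorem 1, this gives the limit of the factor 2.

**Corollary 1.** *Consider the instances of nullity at most $r(n)\le n$. If $r(n)$ is bounded, they admit a polynomial-time 2-approximation. Otherwise no algorithm with polynomially many queries has constant ratio.*

### 5.3 Logarithmic Approximation with Few Queries

By taking $n$ large, Theorem 1 also applies to algorithms that make $\gamma(r)\,n^{O(1)}$ queries, for any function $\gamma$. We now show that it is tight for them.

Fix $x\ge0$ and numbers $q,L>0$. A *candidate* is a pair $(T,b)$, where $T$ is a tree with $x(T)\ge q$ and $w(T)\le L$, and $b=(b_1,\dots,b_r)$ lists distinct agents outside $T$. This notion does not involve the matroid, so listing all candidates needs no queries.

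Consider a sequence of candidates $(T_j,b^j)$. Call $b^j_a$ the *mark* of index $j$ in position $a$. A *piece* of index $j$ is either a single mark of index $j$, or the set of agents on the path joining two such marks in a tree $T_i$ with $i<j$. The piece *covers* position $a$ if it contains $b^j_a$.

**Lemma 3.** *For all $r,p\ge1$ there is a computable $R$ with the following property. For every sequence of $R$ candidates there are a set $J$ of positions and a tree $T$ with $x(T)\ge q/2$ and $w(T)\le25pL$ such that:*

*(i) for each position $a\notin J$, there are $r$ indices $j$ with $b^j_a\notin T$;*

*(ii) there is a sequence of pieces with strictly increasing indices, all disjoint from $T$, that splits into $p$ consecutive passes, each of which covers all of $J$.*

*Proof.* We repeatedly *thin* the sequence, by discarding indices or by applying Ramsey's theorem with a number of colours bounded in terms of $r$. This happens a bounded number of times. For large $R$, the sequence therefore stays as long as we need. Expressions such as $j\pm1$ refer to the current sequence.

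**Step 1: positions that are easy to avoid.** Thin so that, for $i<j$, the truth of $b^j_a\in T_i$ and of $b^i_a\in T_j$ depends only on $a$.

If the first statement is false for $a$, put the marks in position $a$ of the last $r$ indices into a set $D$. If the second is false, do so for the first $r$ indices. Discard the first and last $r$ indices. All remaining trees avoid $D$. We will build $T$ inside their union, so (i) holds for these positions, and we ignore them from now on.

Let $B_j$ be the set of marks of index $j$ in the other positions. Then $B_j\subseteq T_l$ for $l\ne j$, while $B_j\cap T_j=\emptyset$. In particular, all these marks are distinct. Let $T^\circ$ be the first remaining tree, rooted at $0$, and discard its index.

**Step 2: chains and antichains.** Thin so that the marks in each position form either a chain or an antichain in the ancestor order of $T^\circ$. Let $F$ be the subtree of $T^\circ$ spanned by $0$ and the chain marks. Let $F^+$ be the subtree spanned by $0$ and all marks. Both stay fixed under later thinning. Note that $F$ has at most $r$ leaves.

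In a rooted tree with $\lambda$ leaves, any $\mu$ vertices have at most $\mu+\lambda-1$ children in total. Hence $F-B_j$ has at most $2r$ components. By averaging, $F^+-B_j$ has at most $4r+1$ components for at least half of the indices. Keep only those.

Extend $F^+-B_j$ to a maximal forest of $(F^+-B_j)\cup T_j$. In it, all marks of other indices are connected to $0$, because they lie on $T_j$. For each component of $F-B_j$ that contains a chain mark, take the forest path from $0$ to one such mark. Together with $0$, these at most $2r$ paths form a tree $Z_j$. It avoids $B_j\cup D$ and has weight at most $2L$.

Each of the paths meets each component of $F^+-B_j$ in a path of $T^\circ$, or not at all. A path of $T^\circ$ contains at most two members of an antichain. So $Z_j$ contains at most $4r^2(4r+1)$ antichain marks, and $F$ contains at most $r^2$.

Colour $i<j$ by whether $Z_i$ contains an antichain mark of index $j$, and whether $Z_j$ contains one of index $i$. In a long monochromatic sequence both answers must be no. After thinning, no antichain mark of a remaining index lies on $F$ or on a remaining $Z_j$.

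**Step 3: chords.** Traverse every edge of $Z_j$ twice in a closed walk from $0$, and cut the walk at every visit to $F$. The resulting *chords* have both ends in $F-B_j$ and no inner vertex in $F$. Their total weight is at most $4L$.

Since $F-B_j$ has at most $2r$ components, we can keep just $2r$ chords, padding with trivial ones at $0$, such that
$$
F-B_j\text{ and the chords of index }j\text{ connect every chain mark of another index to }0. \tag{3}
$$
Number these chords. Thin so that the weight of chord $h$, rounded up to a multiple of $L/(2r)$, is a number $\omega_h$ independent of $j$. Then $\sum_h\omega_h\le5L$.

**Step 4: lanes.** A *slot* is a chain position or a specified end of a numbered chord. Each slot $s$ has a point $s^j\in F$ for each index $j$.

Deleting the root, the leaves and the branching vertices of $F$ leaves at most $2r$ paths, which we call *segments*. Thin so that each slot stays at one deleted vertex or within one segment. Thin again so that, for slots $s,s'$ in one segment, whether $s^j$ is above, equal to or below $s'^{\,l}$ depends only on $s$, $s'$ and the sign of $j-l$.

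Each slot is now either *fixed* or *moves* strictly monotonically along its segment. Let $s$ move, and let $s'$ be another slot in its segment. Equality $s^j=s'^{\,l}$ for $j\ne l$ is impossible, since it would force $s$ to be fixed. Two cases remain.

- The order is the same for $j<l$ and for $j>l$. After the first and last index are discarded, all points of $s$ lie on one side of all points of $s'$. This includes $j=l$, since $s^j$ lies between $s^{j-1}$ and $s^{j+1}$.
- The two orders are opposite. Then both slots move in the same direction, and their points of different indices are ordered by index. We say that they *interleave*.

Comparing three consecutive indices shows that interleaving is transitive. It therefore partitions the moving slots into classes. The path spanned by all points of a class is a *lane*, and the subpath spanned by its points of index $j$ is *block $j$* of that lane. The blocks of a lane are disjoint and appear in the order of their indices.

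A slot outside a class cannot lie below one of its slots and above another, since those two interleave. Consequently the lanes are pairwise disjoint and contain no point of a fixed slot. All their vertices have degree two in $F$.

**Step 5: detours.** A lane is *linked* if some chord has exactly one end in it. A lane that is not linked is *passable* if each mark in a block lies strictly between the ends of a chord with both ends in that block. Otherwise it is *broken*. By Step 4, these properties do not depend on the block. Let $J$ be the set of chain positions in linked or passable lanes.

A *detour* at index $j$ deletes a piece of index $j$ from $F$ and adds chords that reconnect its two neighbours. We use the following list of detours.

- For each linked lane that carries marks, fix a chord number $h$ with exactly one end in it. Delete the path between the extreme marks of block $j$. Add the chords numbered $h$ of indices $j-1$ and $j+1$. Their ends in this lane lie on opposite sides of the piece. Their other ends coincide or are joined along another linked lane.
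- For each passable lane and each chord of block $j$ that has a mark strictly between its ends, delete the path between the extreme such marks. Add that chord.

The list has at most $3r$ detours, and its pieces cover $J$. Its chords weigh at most $4\sum_h\omega_h\le20L$, even if the detours are made at different indices. Apart from chords and fixed points, a detour at index $j$ uses only parts of unbroken lanes from block $j-1$ to block $j+1$.

**Step 6: the tree.** Take a *window* of indices $j_0,\dots,j_1=j_0+9pr$ that contains neither the first nor the last index. Start from $F$ and the chords of index $j_0$. In every broken lane, delete the stretch from block $j_0$ to block $j_1$, together with the chords ending there.

All remaining vertices of $F$ are still connected to $0$. To see this, regard chords as edges, and consider a chain mark whose index is outside the window. By (3), a simple path avoiding $B_{j_0}$ joins it to $0$. If this path entered a deleted stretch, it would have to traverse it, since no chord has just one end there. That is impossible: the stretch contains a mark of $B_{j_0}$ that no chord of the lane jumps over.

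So all chain marks with index outside the window remain connected to $0$. Each component of $F$ minus the stretches either contains $0$ or begins directly below a stretch. In the latter case it contains a mark of index $j_0-1$ or $j_1+1$. This proves the claim.

Now go through the list of detours $p$ times, making the $k$-th detour overall at index $j_0+3k-1$. No detour deletes a vertex that another detour uses, or an end of a chord of index $j_0$. So the undeleted vertices of $F$ stay connected.

Call a vertex of $T^\circ$ *lost* in either of two cases:

- its nearest ancestor in $F$, possibly itself, has been deleted;
- it lies in the subtree of an antichain mark with index in the window.

Add all other vertices of $T^\circ$, with the edges of $T^\circ$ between them, and let $T$ be a spanning tree of the resulting connected graph. Then
$$
w(T)\le L+4L+20pL\le25pL.
$$
The tree avoids the deleted pieces, which gives (ii). It also avoids $D$, as well as the antichain marks and the marks of broken lanes with index in the window. This gives (i).

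Finally, consider $2(r+1)$ disjoint windows. A vertex is lost for the first reason in at most one of them, and for the second reason in at most one per position. Hence some window loses at most half of $x(T^\circ)$. For that window, $x(T)\ge q/2$. ∎

The algorithm below produces sequences to which Lemma 3 applies. It maintains a list $\mathcal T$ of trees and a set $Y$ of agents.

A candidate $(T,b)$ has the piece $\{b_a\}$ for each label $a$. It also has a piece for each label $(T',a,a')$ with $T'\in\mathcal T$ and $b_a,b_{a'}\in T'$, namely the agents on the path between them in $T'$. The *type* of the candidate records, for each label:

- whether the piece $A$ exists;
- which positions it covers;
- the values $\rho(X\cup A)$ for all $X\subseteq Y$.

**Algorithm 1** (input $x,q,L$ and a number of rounds)

1. Set $\mathcal T=\emptyset$ and $Y=\emptyset$.
2. In each round, compute the types of all candidates and select one candidate of each type. For each selected candidate, add to $Y$ an $M^*$-basis of each of its pieces. Then add the selected trees to $\mathcal T$.
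3. After the last round, evaluate $\rho$ on all subsets of $Y$. Search exhaustively for a tree $T$ with $\rho(Y\setminus T)=r$ and $x(T)>w(T)$.

There may be exponentially many candidates, but a round involves at most $n+n^2|\mathcal T|$ different pieces. The number of types is bounded in terms of $r$, $|Y|$ and $|\mathcal T|$. So if the number of rounds depends only on $r$, the algorithm makes at most $\gamma(r)\,n^3$ queries for some function $\gamma$.

**Theorem 3.** *There is a computable function $\gamma$ such that ratio $102(1+\log r)$ is achievable with a number of queries bounded by $\gamma(r)$ times a fixed polynomial in the input length. With this many queries, no algorithm has ratio $o(\log r)$.*

*Proof.* The lower bound follows from Theorem 1. For the upper bound, put $p=\lfloor\log r\rfloor+1$. We give a procedure for Lemma 1 with $\alpha=102p$.

Given $x\neq0$, run Algorithm 1 for every integer power of two $q$ between half the least positive entry of $x$ and $x(N)$, with $L=q/(51p)$. A tree found in its last step gives a violated constraint. If none is found, accept.

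Suppose that an admissible $S$ has $x(S)>102p\,c(S)$, and take $q\le x(S)<2q$. An optimal tree for $S$ and a basis $b^*$ of $M^*$ outside $S$ form a candidate. Let $(T_j,b^j)$ be the candidate of the same type selected in round $j$. For a piece $A$ of it, let $A^*$ be the piece of $b^*$ with the same label. Then
$$
\rho(X\cup A)=\rho(X\cup A^*) \tag{4}
$$
whenever $X$ is a union of pieces of candidates selected in earlier rounds. Indeed, such an $X$ has the same span as a subset of the current $Y$.

By Ramsey's theorem, pass to a subsequence in which, for each position $a$ and each $s\le r+1$, the marks in position $a$ of any $s$ indices have the same rank. This rank is at most $r$, so it is equal for $s$ and $s+1$ for some $s\le r$. Hence the marks of any $r$ indices span all marks in that position. By (4), the marks of the first $r$ indices also span $b^*_a$.

Set the first $r$ indices aside and apply Lemma 3 to the rest. This is possible if the number of rounds is a large enough function of $r$. We obtain $T$ and $J$.

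Let $X$ initially consist of the marks set aside in positions outside $J$. Then $X$ spans $b^*_a$ for all $a\notin J$. By (i), $X$ lies in the span of $Y\setminus T$.

Now add the pieces from (ii) to $X$ in order. Suppose a pass $A_1,\dots,A_s$ turns $X$ into $X'$. The sets $X'$ and $A_1^*,\dots,A_s^*$ together span the basis $b^*$. By (4) and submodularity,
$$
\rho(X')-\rho(X)\ \ge\ \sum_{k=1}^s\bigl(\rho(X'\cup A_k^*)-\rho(X')\bigr)\ \ge\ r-\rho(X').
$$
Each pass therefore at least halves $r-\rho(X)$. After $p$ passes, this integer is zero.

The pieces avoid $T$ and have bases in $Y$, so $\rho(Y\setminus T)=r$. Moreover $w(T)\le25q/51<q/2\le x(T)$. Thus the search succeeds and $x$ is not accepted. ∎

## 6 Metric Weights and Approximation

The instances of Section 5.1 violate the triangle inequality. We now assume that it holds, allowing distance zero between distinct vertices.

### 6.1 Lower Bound

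**Theorem 4.** *Let $n$ be large and $r\le n\le Q$. An algorithm that makes at most $Q$ queries on metric instances with $n$ agents and nullity at most $r$ has ratio $\Omega(\log r/\log\log Q)$. This holds even if $c$ is monotone and submodular.*

*Proof.* Put $\kappa=\lceil\log Q\rceil^4$ and $H=\lfloor\log r/(3\log(2\kappa))\rfloor$. We show that the ratio is at least $(H+1)/10$. We may assume $H\ge1$.

**The game.** Take a complete $2\kappa$-ary hierarchy of height $H$, with leaf set $\Omega$ of size $m=(2\kappa)^H$. A node at depth $i$ has price $\kappa^{-i}$. For $X\subseteq\Omega$, let $\pi(X)$ be the total price of the nodes on paths from the root to $X$.

Place a group of $K=m(H+1)^2$ agents at each leaf. This uses $Km\le m^3\le r$ agents. All further agents are placed at the supplier and belong to every basis, so the nullity is at most $r$. Their shares must be zero, and we ignore them.

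Let $w(0,j)$ be the price of the root path of $j$'s leaf. Let $w(i,j)$ be the price of the part of this path that is not on the root path of $i$'s leaf. These weights form a metric.

If $S$ occupies the leaves $X$, then $c(S)=\pi(X)$. Indeed, a tree directed away from $0$ must enter the agents below each relevant node, and so pays its price. A path in depth-first order pays each price exactly once. Hence $c$ is monotone and submodular.

**The matroids.** Pair up the children of every inner node. Let $\sigma$ call one child of each pair *left* and the other *right*, uniformly and independently. For $a,b\in[0,1]$ and $0<\delta\le1$, set
$$
\Phi_\delta(a,b)=a+b-\tfrac14(a+b)^2+\tfrac14\max\{|a-b|-\delta,0\}^2 .
$$
Its values lie between $0$ and $a+b-ab\le1$. Its partial derivatives are continuous and non-increasing in both variables. They vanish at $(1,1)$, so they are non-negative.

For a leaf $v$, let $\varphi_v(X)$ be $1$ if $v\in X$ and $0$ otherwise. For an inner node, let $\varphi_v=\Phi_\delta(a,b)$, where $a$ and $b$ are the averages of $\varphi_u$ over its left and right children.

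By induction, each $\varphi_v$ is monotone and submodular. Indeed, a marginal value is the integral of $\nabla\Phi_\delta$ along the segment from $(a,b)(X)$ to $(a,b)(X+e)$. As $X$ grows, the points of this segment increase and its direction vector decreases.

Write $\varphi^0$ for the root function with $\delta=1$, which does not depend on $\sigma$. Write $\varphi^\sigma$ for the one with $\delta=1/H$. From these, define $f_0$ and $f_\sigma$ by
$$
f(X)=\lceil2K\kappa^H\varphi(X)\rceil+|X|(2m-|X|),
$$
and use the matroid $M_f$. Rounding loses less than $2$ in each inequality $f(X+e)+f(X+e')\ge f(X)+f(X+e+e')$, and the quadratic term gains $2$. So $f$ is monotone and submodular.

**The value for $f_\sigma$.** The leaves split into $2^H$ classes according to the left–right word of their root path. Each class $P$ has $\pi(P)=H+1$.

Since $\Phi_\delta(a,0)=\Phi_\delta(0,a)\ge(1-\delta/2)a$, every $X\subseteq P$ satisfies
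$$
\varphi^\sigma(X)\ge\Bigl(1-\frac1{2H}\Bigr)^H\frac{|X|}{\kappa^H}\ge\frac{|X|}{2\kappa^H}.
$$
Thus $f_\sigma(X)\ge K|X|$, and $N_P$ is admissible. It follows that $\mathrm{OPT}\le2^H(H+1)$.

**The value for $f_0$.** Fix $X\neq\emptyset$. Let $\pi_v=0$ if the subtree of $v$ contains no leaf of $X$. Otherwise let $\pi_v=1+\kappa^{-1}\sum_u\pi_u$, summing over the children of $v$. At the root this equals $\pi(X)$.

We claim that a node of height $j$ satisfies $(j+1)(j+2)\varphi_v\le4\pi_v$. This is clear for leaves and when $\pi_v=0$. Otherwise put $s=\kappa^{-1}\sum_u\varphi_u$ and $\lambda=2/(j+2)$. Then $\varphi_v=s-s^2/4\le(1-\lambda)s+\lambda^2$. By induction,
$$
(j+1)(j+2)\varphi_v\le j(j+1)s+4\le4\pi_v .
$$

Also $|X|\le\kappa^H\pi(X)$. An admissible $S$ that occupies $X$ therefore satisfies
$$
|S|\le f_0(X)\le2K\kappa^H\varphi^0(X)+2m|X|\le10m\kappa^Hc(S).
$$
So charging $1/(10m\kappa^H)$ to every agent at a leaf is feasible, and $\mathrm{OPT}\ge2^H(H+1)^2/10$.

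**The queries.** For fixed $X$, the node values with $\delta=1$ do not depend on $\sigma$. By Hoeffding's inequality, their left and right averages at a given node differ by more than $1/H$ with probability at most $2e^{-\kappa/(2H^2)}$. If this happens at no node, then $\varphi^\sigma(X)=\varphi^0(X)$ by induction from the leaves. As $H\le\log Q$, Lemma 2 applies with $\varepsilon=2Qe^{-(\log Q)^2/2}$. ∎

### 6.2 Matching Approximation Algorithm

**Theorem 5.** *For metric weights, ratio $O(1+\log r/\log\log n)$ is achievable in time $2^{O((\log n)^{1/3}\log^2(r+1))}$ times a polynomial in the input length.*

*Proof.* Doubling and shortcutting give $c(A)\le2c(S)$ for $A\subseteq S$. Let $N'$ be the $r$ agents outside a basis of $M$, and let $\mathrm{OPT}'$ be the value of (1) restricted to $N'$. Then
$$
\mathrm{OPT}\le2c(N)+\mathrm{OPT}'.
$$
A feasible allocation for $N'$, halved and extended by zeros, is feasible for $N$. As Bird's allocation has value $c(N)$, it suffices to approximate $\mathrm{OPT}'$.

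Put $d=\lceil(\log n)^{1/3}\rceil+1$ and $h=\lceil\log_d(r+1)\rceil$. We apply Lemma 1 on $N'$ with $\alpha=4(h+1)$. Given $x$, first check the singletons. Let $f(X)$ be the largest $x$-weight of an admissible subset of $X\cap N'$. This function is monotone and submodular. Write $f(A\mid X)=f(A\cup X)-f(X)$.

Suppose that $S\subseteq N'$ is admissible and $x(S)>\alpha c(S)$. Guess $\Delta=\max_{i\in S}w(0,i)$, which is positive if no singleton is violated. Then $\Delta\le c(S)\le r\Delta$.

The integer lengths $\ell=\lceil rw/\Delta\rceil$ satisfy the triangle inequality. There is a closed walk through $S\cup\{0\}$ with at most $r+1$ edges and length
$$
\Lambda\le 2r\,c(S)/\Delta+r+1\le4r\,c(S)/\Delta\le4r^2 .
$$
Guess $\Lambda$ as well.

We now use recursive greedy [5] on $N'\cup\{0\}$. A call receives ends $u,v$, a budget at least $\ell(u,v)$, a set $X$ and a depth $j$. At depth $0$ it returns the walk $(u,v)$.

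At depth $j>0$, it tries all sequences $u=u_0,\dots,u_d=v$ and all divisions of the budget into integers at least $\ell(u_{i-1},u_i)$. For each choice it computes walks $W_1,\dots,W_d$ in order at depth $j-1$, passing $X$ together with the earlier walks. It returns the concatenation $W$ with the largest $f(W\mid X)$.

We claim that $f(W\mid X)\ge f(P\mid X)/(j+1)$ for every $u$–$v$ walk $P$ within the budget that has at most $d^j$ edges. This is clear for $j=0$. Otherwise split $P$ into $d$ walks $P_i$ with at most $d^{j-1}$ edges each. For the corresponding choice, induction and submodularity give
$$
j\,f(W\mid X)\ge\sum_if(P_i\mid X\cup W)\ge f(P\mid X)-f(W\mid X),
$$
which proves the claim.

At depth $h$, we obtain a closed walk from $0$ of weight at most $\Lambda\Delta/r\le4c(S)$. It contains an admissible $S'$ with
$$
x(S')\ge x(S)/(h+1)>4c(S)\ge c(S').
$$
So a violated constraint is found. All guesses together require $(r+1)^{O(dh)}$ calls, which gives the stated time. ∎

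**Corollary 2.** *For metric instances of nullity at most $r(n)\le n$, the best ratio in quasi-polynomial time is $\Theta(1+\log r/\log\log n)$. The same holds in polynomial time if $\log r=O((\log n)^{1/3})$. A constant ratio is achievable in polynomial time if and only if $r(n)\le(\log n)^{O(1)}$.*

The corollary also holds for the monotonized games $\bar c(S)=\min_{S'\supseteq S}c(S')$ with arbitrary weights. Their costs are within a factor 2 of the MST costs in the shortest-path metric, and $\bar c=c$ in Theorem 4.

## 7 Conclusions

For matroids given by an oracle, polynomial-time constant-factor approximation of (1) extends exactly to bounded nullity. With metric weights it extends exactly to polylogarithmic nullity. Our results do not determine the best constant within these ranges.

Three further questions remain. Theorem 3 settles the number of queries but uses exhaustive search, so it is open whether ratio $O(\log r)$ is achievable in fixed-parameter time. Its function $\gamma$ comes from Ramsey's theorem, whereas Theorem 2 only forces exponential growth. Finally, for metric weights and large nullity, we match the lower bound only in quasi-polynomial time.

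## References

1. N. Besson-Niebles, S. Bouveret, N. Brauner and N. Brulard. Approximate stability of subadditive games and traveling salesman games. arXiv:2512.01470.
2. C. G. Bird. On cost allocation for a spanning tree: a game theoretic approach. *Networks* 6 (1976).
3. R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20 (2002).
4. G. Chalkiadakis, G. Greco and E. Markakis. Characteristic function games with restricted agent interactions: core-stability and coalition structures. *Artificial Intelligence* 232 (2016).
5. C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. *FOCS* 2005.
6. F. A. Chudak, T. Roughgarden and D. P. Williamson. Approximate $k$-MSTs and $k$-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming* 100 (2004).
7. M. Dvořák, I. Kakatelis and D. Knop. Core stability recognition for minimum-cost spanning tree games: parameterized perspective. arXiv:2609.18807.
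8. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
9. P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proceedings of the London Mathematical Society* (3) 2 (1952).
10. U. Faigle, W. Kern and D. Paulusma. Note on the computational complexity of least core concepts for min-cost spanning tree games. *Mathematical Methods of Operations Research* 52 (2000).
11. M. L. Fisher, G. L. Nemhauser and L. A. Wolsey. An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study* 8 (1978).
12. R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. arXiv:1812.01768.
13. M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing* 24 (1995).
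14. D. Granot and G. Huberman. Minimum cost spanning tree games. *Mathematical Programming* 21 (1981).
15. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
16. E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. *SIAM Journal on Computing* 36 (2007).
17. E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC* 2003.
18. P. M. Jensen and B. Korte. Complexity of matroid property algorithms. *SIAM Journal on Computing* 11 (1982).
19. L. Lovász. The matroid matching problem. In *Algebraic Methods in Graph Theory*, 1981.
20. R. Lyons. Random walks, capacity and percolation on trees. *Annals of Probability* 20 (1992).
21. D. Marx. A parameterized view on matroid optimization problems. *Theoretical Computer Science* 410 (2009).
22. R. B. Myerson. Graphs and cooperation in games. *Mathematics of Operations Research* 2 (1977).
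23. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42 (2013).
24. R. Zou, B. Lin, M. Uetz and M. Walter. Algorithmic solutions for maximizing shareable costs. arXiv:2303.00052.
25. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, Section 9.1.
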